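\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{The Balanced Voting Framework for Perceptron Mistake Bounds without a Margin Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Cosine Perceptron of Bshouty and Haddad-Zaknoon errs at most $(R/\gamma)^2$ times on examples of norm at most $R$, provided that \emph{every} example has margin $\gamma$. We remove this condition. Suppose that a linearly separable sequence in $\R^n$ contains $k$ examples of arbitrarily small margin, and count the mistakes on the others. Let $N=\lceil(R/\gamma)^2\rceil$ and $m=\min\{n,N+k\}$. We prove that the optimal mistake bound is $\Theta(\log\binom{N+m}{N})$. For $m\ge N$ this is $\Theta(N\log(1+m/N))$, where the best earlier bound was $O(\sqrt{Nm})$. We also give a polynomial time algorithm with bound $O(N^2\log(2Nm))$. Both of our algorithms are deterministic, need no knowledge of $\gamma$ or $k$, and keep the exact bound $(R/\gamma)^2$ when $k=0$. Finally, we show that no deterministic algorithm that predicts with a single hyperplane can improve on the order $\sqrt{Nm}$.
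\end{abstract}

\section{Introduction}
Margin bounds explain why linear classifiers can be learned online from few mistakes when the number of features is huge. Their hypothesis, however, is fragile. A long stream usually contains borderline examples, and one such example is enough to make a bound in terms of the smallest margin useless. Mistakes on borderline examples cannot be avoided. One can still ask that these examples should not cause many mistakes on the examples that lie far from the target hyperplane.

The basic result is Novikoff's bound $(R/\gamma)^2$ for the Perceptron~\cite{Nov}. It is shared by ROMMA~\cite{ROMMA}, by PA~\cite{PA} and, by the main theorem of Bshouty and Haddad-Zaknoon~\cite{BH}, by the Maximum Cosine Perceptron (MCP). Better bounds hold for well clustered data~\cite{HKNS}, but orthogonal examples show that no deterministic algorithm has a smaller worst case bound in high dimension. What can be improved is the hypothesis. Guruganesh, Liu, Schneider and Wang~\cite{GLSW} proposed to allow examples of every margin and to count only the mistakes on those of margin at least $\gamma$. They called a bound on this count a \emph{robust mistake bound}, and obtained $O((R/\gamma)\,n\log n)$.

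To describe the later progress, let $k$ be the number of examples of margin below $\gamma$, let $N=\lceil (R/\gamma)^2\rceil$ and let $m=\min\{n,N+k\}$. Novikoff's argument gives the robust bound $O(N+\sqrt{Nk})$. Recent algorithms for online inverse optimization bound the sum of the normalized margins of all mistakes. This sum was reduced to $O(n)$ in~\cite{Dew,Cai}, to the optimal $O(\sqrt n)$ by Sakaue~\cite{Sak}, and to $O(\sqrt n)$ in polynomial time in~\cite{Gup,Quad}. Together these results give the robust bound $O(\sqrt{Nm})$. To our knowledge, this is the best earlier bound for $m\ge N$. It grows polynomially with $m$ even when the margin is a constant.

We reduce the dependence on $m$ to a logarithm. Our tool is a method for combining potential functions, which we call the \emph{Balanced Voting Framework} or \emph{BVF}. Every algorithm derived from it makes at most $(R/\gamma)^2$ mistakes when $k=0$, so it has the guarantee proved in~\cite{BH}. We derive two such algorithms. The \emph{Tensor Voting Perceptron} (TVP) has robust bound $O(\log\binom{N+m}{N})$ for all $\gamma$ at once, and we prove a matching lower bound, even for randomized algorithms. The TVP adapts the matrix weights of~\cite{Sak} and does not run in polynomial time. The \emph{Residual Voting Perceptron} (RVP) rests on a different idea. It runs in polynomial time and has robust bound $O(N^2\log(2Nm))$. This is optimal for constant $R/\gamma\ge2$, and it is smaller than $\sqrt{Nm}$ once $m$ exceeds $N^3$ by a polylogarithmic factor. Both algorithms cost more per example than the MCP, and neither predicts with a single hyperplane. We prove that the latter is necessary for a deterministic algorithm.

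Section~\ref{SEC02} defines the problem and presents the framework. In Sect.~\ref{SEC03} we derive the TVP, and in Sect.~\ref{SEC04} the RVP. Section~\ref{SEC05} contains the two lower bounds.

\section{The Balanced Voting Framework}\label{SEC02}
\subsection{Problem Settings}
On each trial the learner receives a nonzero vector $\ba\in\R^n$, predicts $\hat y\in\{-1,+1\}$ and then receives the label $y$. The trial is a \emph{mistake} if $\hat y\ne y$. A \emph{target} is a unit vector $\bw$ with $y\,\bw^T\ba\ge0$ for all the examples. All vector norms are Euclidean. The \emph{cosine} of an example is $y\,\bw^T\ba/\|\ba\|$. Given $0<\rho\le1$, an example is \emph{clear} if its cosine is at least $\rho$. In particular, if $\rho=\gamma/R$, then every example with $\|\ba\|\le R$ and $|\bw^T\ba|\ge\gamma$ is clear. The learner knows neither $\bw$ nor $\rho$, and our upper bounds hold for all choices of them simultaneously.

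We denote by $t$ the number of mistakes, by $t_\rho$ the number of mistakes on clear examples, and by $k$ an upper bound on the number of examples that are not clear. In all bounds we assume $t\ge1$ and write
\[
N=\lceil1/\rho^2\rceil,\qquad m=\min\{n,N+k\},\qquad \mu=\min\{n,t\}\enspace.
\]
Our algorithms change their state only on mistakes. If the $i$th mistake is made on $(\ba,y)$, we put $\bz_i=y\ba/\|\ba\|$ and $r_i=\bw^T\bz_i\in[0,1]$. We write $Z_t=(\bz_1,\dots,\bz_t)$.

For positive integers $d,p$, let $L(d,p)=\ln\binom{d+p}{p}=\sum_{j=1}^p\ln(1+d/j)$. This function is symmetric and increasing. It satisfies $L(d,p)\ge\ln(1+\max\{d,p\})$ and, for every positive integer $c$,
\begin{equation}\label{Lfacts}
L(cd,p)\le cL(d,p),\qquad d\ln\Bigl(1+\frac pd\Bigr)\le L(d,p)\le d+d\ln\Bigl(1+\frac pd\Bigr)\enspace.
\end{equation}

\subsection{The Voting Bound}
A real function $F$ of finite sequences of unit vectors is \emph{fair} if
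\[
F(Z,\bz)+F(Z,-\bz)\le2F(Z)
\]
for every sequence $Z$ in its domain and every unit vector $\bz$. A mistake always has the label opposite to the prediction. Hence the learner decides which of $\pm\ba/\|\ba\|$ a mistake would append to $Z$, and it can keep any given fair function from increasing. This is the usual strategy in balancing games~\cite{Spe}. Our basic fair function is given by the next lemma. Both lemmas of this section are proved in Appendix~\ref{PRFS}.

\begin{lemma}\label{gauss}
For each $l$, let $\omega_l\ge0$ be a function of $Z_l$ that does not change when $\bz_l$ is negated. Let $\bx_t=\sum_{l\le t}\omega_l\bz_l$ and $B_t=1+\sum_{l\le t}\omega_l^2$. Then
\[
\phi_t=B_t^{-1/2}\exp\bigl(\|\bx_t\|^2/(2B_t)\bigr)
\]
is fair. If $B_t\le2$, then $\|\bx_t\|^2\le4\ln(\sqrt2\,\phi_t)$.
\end{lemma}

A \emph{voter born at $i$} is a nonnegative fair function $F_i$ on the sequences of length at least $i$, such that $F_i\le1$ on the sequences of length $i$. The framework takes one voter for each $i\ge1$ and gives it a \emph{stake} $q_i\ge0$. The stakes are paid out of an account $P_i$, in two stages. Let $t_0=(24n)^4$.

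In the first stage we modify the Perceptron update so that it gains a little whenever a mistake is correlated with an earlier one. Put $P_0=0$, $\bs_1=\bz_1$, $\sigma_1=1$ and $g_1=q_1=P_1=0$. For $2\le i\le t_0$, let $l(i)$ be the least $l<i$ that maximizes $|\bz_l^T\bz_i|$, and let
\begin{gather*}
g_i=\bz_{l(i)}^T\bz_i,\qquad \beta_i=\frac{g_i}{i(i+1)},\qquad q_i=\beta_ig_i,\\
\bs_i=\bs_{i-1}+\bz_i-\beta_i\bz_{l(i)},\qquad \sigma_i=\sigma_{i-1}+1-\beta_i,\qquad P_i=\|\bs_i\|^2-2\sigma_i+i\enspace.
\end{gather*}
Here $2\sigma_i-\|\bs_i\|^2$ is the dual objective of the maximum margin problem, used as a measure of progress as in~\cite{SS}.

The second stage removes the dependence on the length of the sequence. It uses a trace potential, as do~\cite{Cai,Gup}. Put $A_{t_0}=I$ and, for $i>t_0$,
\[
c_i=\|A_{i-1}^{-1}\bz_i\|^2,\quad A_i=A_{i-1}+c_i\bz_i\bz_i^T,\quad q_i=\frac{c_i^2}{2n},\quad P_i=P_{i-1}-q_i\enspace.
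\]
Let $U_t$ be the function $\phi_t$ of Lemma~\ref{gauss} with $\omega_l=0$ for $l\le t_0$ and $\omega_l=\sqrt{q_l}$ for $l>t_0$. We also need the potential of the second-order Perceptron~\cite{SOP}, in the exponential form of~\cite{APS}:
\[
V_t=\frac{\exp(\frac12\bb_t^TM_t^{-1}\bb_t)}{\sqrt{\det M_t}},\qquad \bb_t=\sum_{l\le t}\bz_l,\qquad M_t=I+\sum_{l\le t}\bz_l\bz_l^T\enspace.
\]
The potential of the framework is
\begin{equation}\label{Phi}
\Phi(Z_t)=P_t+U_t-1+\sum_{i=1}^t\frac{q_i}{2}\Bigl(F_i(Z_t)+\frac{V_t}{V_i}\Bigr)\enspace,
\end{equation}
and the resulting algorithm is shown in Fig.~\ref{BVF}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{The BVF algorithm with voters $F_1,F_2,\dots$}
\begin{enumerate}
\item Let $Z$ be the empty sequence.
\item Get $\ba$; \ $\bz\gets\ba/\|\ba\|$.
\item If $\Phi(Z,-\bz)\le\Phi(Z,\bz)$, predict $+1$. Otherwise, predict $-1$.
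\item Get $y$. If the prediction was wrong, append $y\bz$ to $Z$.
\item Return to step 2.
\end{enumerate}
\end{minipage}}
\caption{The generic algorithm of the framework.}\label{BVF}
\end{figure}

\begin{lemma}\label{master}
Suppose that the BVF algorithm, with any voters, makes the mistakes $\bz_1,\dots,\bz_t$. Let $\bw$ be a unit vector with $r_i=\bw^T\bz_i\ge0$ for all $i$, and let $0<\rho\le1$. Put $W=\min\{t,t_0\}+4$ and $\Lambda=\ln(2W^4/\rho^8)$. Then,
\begin{enumerate}
\item If $r_i\ge\rho$ for all $i$, then $t\le1/\rho^2$.
\item All but at most $2\min\{N,\mu\}$ of the indices $i$ with $r_i\ge\rho$ satisfy $F_i(Z_t)\le e^\Lambda$.
\end{enumerate}
\end{lemma}

Since $5\le W\le(24\mu)^4+4$, we have
\begin{equation}\label{Lam}
7+8\ln(1/\rho)\le\Lambda=O(\ln(2N\mu))\enspace.
\end{equation}
It remains to design voters that become large when there are many clear mistakes.

\section{The Tensor Voting Perceptron}\label{SEC03}
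Sakaue~\cite{Sak} runs matrix multiplicative weights on polynomial features at many scales, with matrices that are odd functions of a direction. This bounds $\sum_i r_i$. We follow his plan with different matrices. In~\cite{Sak}, an example of small cosine $r$ contributes an error of order $r^2$. To obtain the optimal count at each threshold, our summation over scales needs an error of higher order, and our matrices give $r^4$.

\subsection{The Local Bound for the TVP Algorithm}
Write $\R^{p+1}=\R^p\oplus\R\be$, where $\be$ is a unit vector. Let $H$ be the space of symmetric tensors of order $d$ over $\R^{p+1}$. Its dimension is $\binom{d+p}{p}$. Given a unit vector $\bz\in\R^p$, complete $\bz,\be$ to an orthonormal basis by $\bff_1,\dots,\bff_{p-1}$, using the same completion for $\bz$ and $-\bz$. The normalized symmetric products of $a$ copies of $\bz$, $b$ copies of $\be$ and $\kappa_j$ copies of each $\bff_j$, where $a+b+\sum_j\kappa_j=d$, form an orthonormal basis $\chi_{a,b,\kappa}$ of $H$. Define linear maps on $H$ by
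\[
S\chi_{a,b,\kappa}=\begin{cases}\sqrt{b/d}\;\chi_{a+1,b-1,\kappa}&\text{if }a\ge2\text{ and }b\ge1,\\ 0&\text{otherwise,}\end{cases}
\qquad G_d(\bz)=\frac{S+S^T}{2}\enspace.
\]
The map $G_d(\bz)$ is symmetric and has operator norm at most $1$. Negating $\bz$ multiplies $\chi_{a,b,\kappa}$ by $(-1)^a$, so $G_d(-\bz)=-G_d(\bz)$.

\begin{lemma}\label{local}
Let $\bw,\bz\in\R^p$ be unit vectors with $r=\bw^T\bz\ge0$, and let $\psi=((\bw+\be)/\sqrt2)^{\otimes d}$. Then $\psi^TG_d(\bz)\psi\ge f_d(r)$ and $\|G_d(\bz)\psi\|^2\le h_d(r)$, where
\[
f_d(r)=\begin{cases}1/8&\text{if }dr^2\ge16,\\0&\text{otherwise,}\end{cases}\qquad h_d(r)=\min\{1,(dr^2)^2/8\}\enspace.
\]
\end{lemma}
\begin{proof}
Let $x=dr^2$. The coordinates of the unit vector $\psi$ are
\[
\psi_{a,b,\kappa}=2^{-d/2}\sqrt{\frac{d!}{a!\,b!\prod_j\kappa_j!}}\;r^a\prod_j(\bw^T\bff_j)^{\kappa_j}\enspace.
\]
Their squares form a multinomial distribution with $d$ trials, in which $a$ and $b$ count outcomes of probabilities $r^2/2$ and $1/2$. Both $S$ and $S^T$ vanish on the basis vectors with $a\le1$. Hence,
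\[
\|G_d(\bz)\psi\|^2\le\Pr[a\ge2]\le\min\Bigl\{1,\binom d2\frac{r^4}{4}\Bigr\}\le h_d(r)\enspace.
\]
Next, $\psi_{a+1,b-1,\kappa}=r\sqrt{b/(a+1)}\,\psi_{a,b,\kappa}$ for $b\ge1$. Therefore,
\[
\psi^TG_d(\bz)\psi=\frac r{\sqrt d}\,\E\Bigl[\frac{b\,\mathbf 1_{a\ge2}}{\sqrt{a+1}}\Bigr]=\frac{\sqrt x}{2}\,\E\Bigl[\frac{\mathbf 1_{a'\ge2}}{\sqrt{a'+1}}\Bigr]\ge0\enspace,
\]
where $a'$ is binomial with parameters $d-1$ and $r^2/2$. The second equality follows by writing $b$ as a sum of $d$ indicators.

Suppose that $x\ge16$. The mean $\nu$ of $a'$ satisfies $7.5\le\nu\le x/2$. By Chebyshev's inequality, $\Pr[a'\le1]\le\nu/(\nu-1)^2<1/4$. By Markov's inequality, $\Pr[a'+1>4x]<1/4$. So the last expectation is at least $1/(4\sqrt x)$, which gives the bound $1/8$.
\end{proof}

An example of small cosine may have $f_d(r)=0<h_d(r)$. The next lemma shows that the higher degrees pay for this error. From now on, $\epsilon=1/6400$.

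\begin{lemma}\label{scales}
Let $d_j=2^jd_0$, where $d_0\ge16/\rho^2$. Then the sum
\[
\sum_{j\ge0}3^{-j}\bigl(f_{d_j}(r)-\epsilon h_{d_j}(r)\bigr)
\]
is nonnegative for $r\ge0$, and it is at least $1/16$ for $r\ge\rho$.
\end{lemma}
\begin{proof}
For $r=0$ all the terms vanish. Otherwise, let $J$ be the least $j\ge0$ with $d_jr^2\ge16$. For $j<J$ we have $d_jr^2<32\cdot2^{j-J}$, and so $h_{d_j}(r)\le128\cdot4^{j-J}$. Hence,
\[
\sum_{j\ge0}3^{-j}h_{d_j}(r)\le3^{-J}\Bigl(\frac32+128\sum_{l\ge1}(3/4)^l\Bigr)\le400\cdot3^{-J}\enspace.
\]
Since $f_{d_J}(r)=1/8$, the sum in the lemma is at least $3^{-J}/16$. If $r\ge\rho$, then $J=0$.
\end{proof}

\subsection{The Mistake Bound of the TVP Algorithm}
Apply the Gram--Schmidt process to $\bz_1,\bz_2,\dots$, and choose the sign of each new basis vector so that its first nonzero entry is positive. As long as $Z_t$ has rank at most $p$, the coordinates in this basis identify the $\bz_l$ with unit vectors of $\R^p$. Negating $\bz_t$ changes neither the basis nor the rank. For $d,p\in\{2,4,8,\dots\}$, let
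\[
F_i^{d,p}(Z_t)=\binom{d+p}{p}^{-1}\tr\exp\Bigl(\sum_{i+\log_2d<l\le t}\bigl(\epsilon G_d(\bz_l)-\epsilon^2G_d(\bz_l)^2\bigr)\Bigr)
\]
if $Z_t$ has rank at most $p$, and let $F_i^{d,p}(Z_t)=0$ otherwise.

The Golden--Thompson inequality~\cite{Gol,Tho} states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices $X,Y$. Also, $e^{x-x^2}\le1+x$ for $|x|\le1/2$. For $Y=\epsilon G_d(\bz)$, these facts give
\[
\tr e^{X+Y-Y^2}\le\tr e^X+\tr(e^XY)\enspace.
\]
The last term is odd in $\bz$, so $F_i^{d,p}$ is a voter born at $i$. The TVP is the BVF algorithm with the voters
\[
F_i=\sum_{d,p\in\{2,4,8,\dots\},\ p\le2n}\frac{F_i^{d,p}}{dp}\enspace.
\]
At any time the sum inside the exponential is empty for all but finitely many $d$, so $F_i$ is given by a finite formula.

\begin{theorem}\label{TVP}
On every sequence in $\R^n$, for every target and every $0<\rho\le1$, the TVP satisfies
\[
t_\rho=O\Bigl(\ln\binom{N+m}{N}\Bigr)\enspace,
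\]
with an absolute constant. If all the examples satisfy $\|\ba\|\le R$ and $y\,\bw^T\ba\ge\gamma>0$, then also $t\le(R/\gamma)^2$.
\end{theorem}
\begin{proof}
The second claim is part 1 of Lemma~\ref{master}. For the first, assume $t_\rho\ge1$. We replace $\bw$ by its normalized projection on the span of $Z_t$, which decreases no $r_i$. Let $i$ be the first index with $r_i\ge\rho$ and $F_i(Z_t)\le e^\Lambda$. By Lemma~\ref{master} and (\ref{Lfacts}), at most $2\min\{N,\mu\}=O(L(N,\mu))$ clear mistakes precede it. If there is no such index, this already bounds $t_\rho$.

Fix $p\in\{2,4,\dots\}$ with $\mu\le p\le2\mu$. For every $d\in\{2,4,\dots\}$ we have $F_i^{d,p}(Z_t)\le dp\,e^\Lambda$. Moreover, $\ln\tr e^X\ge\psi^TX\psi$ for every symmetric $X$ and unit $\psi$. By Lemma~\ref{local},
\begin{equation}\label{onescale}
\epsilon\sum_{l=i+1}^t\bigl(f_d(r_l)-\epsilon h_d(r_l)\bigr)\le\Lambda+\ln(dp)+L(d,p)+\log_2d\le\Lambda+5L(d,p)\enspace.
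\end{equation}
The term $\log_2d$ covers the indices that $F_i^{d,p}$ omits.

Let $d_0$ be the power of two with $16N\le d_0<32N$, and let $d_j=2^jd_0$. By (\ref{Lfacts}), $L(d_j,p)\le64\cdot2^jL(N,\mu)$. We multiply (\ref{onescale}) for $d=d_j$ by $3^{-j}$ and sum over $j\ge0$. Lemma~\ref{scales} gives
\[
\frac{\epsilon}{16}\,\bigl|\{l>i:r_l\ge\rho\}\bigr|\le\frac32\Lambda+960\,L(N,\mu)\enspace.
\]
By (\ref{Lam}), $\Lambda=O(L(N,\mu))$. Therefore $t_\rho\le CL(N,\mu)$ for an absolute constant $C$.

If $m=n$, then $\mu\le m$ and we are done. Otherwise, $m=N+k$ and $\mu\le k+t_\rho$. By (\ref{Lfacts}),
\[
t_\rho\le CN\ln(em/N)+CN\ln(1+t_\rho/N)\enspace.
\]
The last term is at most $t_\rho/2+O(N)$. Hence $t_\rho=O(N\ln(em/N))=O(L(N,m))$.
\end{proof}

\section{The Residual Voting Perceptron Algorithm}\label{SEC04}
We now construct voters that can be evaluated in polynomial time. The voter born at $i$ tries to express $\bz_i$ as a combination of later mistakes with small coefficients. The voting forces this combination to have a small component along $\bw$. A clear mistake must therefore leave a residual with a large component along $\bw$, and we show that only a few residuals can have one.

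Fix $0<\eta\le1$ and let $Q_l=I-\eta\bz_l\bz_l^T$. For every vector $\bu$,
\begin{equation}\label{energy}
\|Q_l\bu\|^2=\|\bu\|^2-\eta(2-\eta)(\bz_l^T\bu)^2\le\|\bu\|^2-\eta(\bz_l^T\bu)^2\enspace.
\end{equation}
This is the inequality behind the analysis of the Widrow--Hoff rule~\cite{CLW}. We will use it twice, once forward and once backward in time. Define the \emph{residuals} of mistake $i$ and their weights by
\begin{equation}\label{resid}
\bv_{i,i}=\bz_i,\qquad \bv_{i,l}=Q_l\bv_{i,l-1},\qquad \omega_{i,l}=\sqrt\eta\,|\bz_l^T\bv_{i,l-1}|\qquad(l>i)\enspace,
\end{equation}
and put $\omega_{i,l}=0$ for $l\le i$. Let $\bx_{i,t}=\sum_{l\le t}\omega_{i,l}\bz_l$. Applying (\ref{energy}) to $\bv_{i,i},\bv_{i,i+1},\dots$ and summing gives $\sum_l\omega_{i,l}^2\le1$. Furthermore, by (\ref{resid}),
\[
\bz_i=\bv_{i,t}+\eta\sum_{l=i+1}^t(\bz_l^T\bv_{i,l-1})\,\bz_l\enspace.
\]
Let $\delta_i=\bw^T\bv_{i,t}$ and take the inner product with $\bw$. Since every $r_l$ is nonnegative, we may replace each coefficient by its absolute value, and we get
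\[
r_i\le\delta_i+\sqrt\eta\sum_{l=i+1}^t\omega_{i,l}\,r_l=\delta_i+\sqrt\eta\,\bw^T\bx_{i,t}\enspace.
\]
To bound the $\delta_i$, define $\bu_t=\bw$ and $\bu_{i-1}=Q_i\bu_i$ for $i=t,\dots,1$. The matrices $Q_l$ are symmetric, so
\[
\delta_i=\bw^TQ_t\cdots Q_{i+1}\bz_i=\bu_i^T\bz_i\enspace.
\]
By (\ref{energy}), $\eta\delta_i^2\le\|\bu_i\|^2-\|\bu_{i-1}\|^2$. The sum over $i$ telescopes and is at most $\|\bw\|^2=1$. This establishes the following lemma.

\begin{lemma}\label{residual}
Let $\bw,\bz_1,\dots,\bz_t$ be unit vectors with $r_i=\bw^T\bz_i\ge0$, and let $0<\eta\le1$. Then $\sum_l\omega_{i,l}^2\le1$ for every $i$, and there are reals $\delta_1,\dots,\delta_t$ such that
\[
r_i\le\delta_i+\sqrt\eta\,\|\bx_{i,t}\|\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^t\delta_i^2\le\frac1\eta\enspace.
\]
\end{lemma}

The weight $\omega_{i,l}$ does not change when $\bz_l$ is negated. Let $\phi_i^\eta$ be the function of Lemma~\ref{gauss} for these weights. It equals $1$ on the sequences of length $i$. The RVP is the BVF algorithm with the voters
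\[
F_i=\sum_{\eta\in\{1/2,1/4,\dots\},\ \eta\ge1/i}\eta\,\phi_i^\eta\enspace.
\]
Figure~\ref{RVPfig} shows how they are maintained.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{The RVP voter born at $i$}
\begin{enumerate}
\item For each $\eta\in\{1/2,1/4,\dots\}$ with $\eta\ge1/i$: \ $\bv_\eta\gets\bz_i$; \ $\bx_\eta\gets\mathbf 0$; \ $B_\eta\gets1$.
\item When a later mistake $\bz$ is appended, for each such $\eta$:
\begin{enumerate}
\item $c\gets\bz^T\bv_\eta$; \ $\bv_\eta\gets\bv_\eta-\eta c\,\bz$.
\item $\bx_\eta\gets\bx_\eta+\sqrt\eta\,|c|\,\bz$; \ $B_\eta\gets B_\eta+\eta c^2$.
\end{enumerate}
\item The value of the voter is $\sum_\eta\eta B_\eta^{-1/2}\exp(\|\bx_\eta\|^2/(2B_\eta))$.
\end{enumerate}
\end{minipage}}
\caption{One voter of the RVP algorithm.}\label{RVPfig}
\end{figure}

\begin{theorem}\label{RVP}
On every sequence in $\R^n$, for every target and every $0<\rho\le1$, the RVP satisfies
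\[
t_\rho=O\bigl(N^2\ln(2Nm)\bigr)\enspace,
\]
with an absolute constant. If all the examples satisfy $\|\ba\|\le R$ and $y\,\bw^T\ba\ge\gamma>0$, then also $t\le(R/\gamma)^2$. After $t$ mistakes, a trial takes $O(n^2+nt\log(t+2))$ real operations, counting square roots and exponentials as operations.
\end{theorem}
\begin{proof}
Let $\eta$ be the power of two with $\rho^2/(128\Lambda)<\eta\le\rho^2/(64\Lambda)$. By (\ref{Lam}),
\[
\ln(\sqrt2/\eta)\le6+2\ln(1/\rho)+\ln\Lambda\le2\Lambda\enspace.
\]
Consider a clear mistake $i\ge1/\eta$ with $F_i(Z_t)\le e^\Lambda$. Then $\phi_i^\eta(Z_t)\le e^\Lambda/\eta$, and Lemma~\ref{gauss} gives $\|\bx_{i,t}\|^2\le12\Lambda$. Hence $\sqrt\eta\,\|\bx_{i,t}\|\le\rho/2$. By Lemma~\ref{residual}, $\delta_i\ge\rho/2$, and at most $4/(\eta\rho^2)$ indices have this property. Adding the indices below $1/\eta$ and the exceptions in Lemma~\ref{master}, we get
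\[
t_\rho\le\frac4{\eta\rho^2}+\frac1\eta+2N\le\frac{640\Lambda}{\rho^4}+2N\le CN^2\ln(2N\mu)
\]
for an absolute constant $C$. If $m=n$, then $\mu\le m$. Otherwise, $\mu\le k+t_\rho\le mN^2(1+t_\rho/N^2)$, and $CN^2\ln(1+t_\rho/N^2)\le t_\rho/2+O(N^2)$. In both cases the first claim follows. The second claim is part 1 of Lemma~\ref{master}.

A trial computes the updates for $\bz$ and for $-\bz$. The voters hold $O(t\log(t+2))$ vectors, each updated in $O(n)$ operations. Finding $l(t+1)$ takes $O(nt)$ operations. The rank-one updates of $A_t^{-1}$, $M_t^{-1}$ and $\det M_t$ take $O(n^2)$ operations.
\end{proof}

We do not know whether the bound of Theorem~\ref{TVP} can be attained in polynomial time.

\section{Lower Bounds}\label{SEC05}
In the constructions below every example has a strictly positive cosine. The examples may be rescaled to have norm $R$, and then the clear ones are exactly those of margin at least $\gamma=\rho R$. We first show that Theorem~\ref{TVP} is tight in all three parameters $n$, $k$ and $\rho$.

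\begin{theorem}\label{lower}
Let $n\ge2$, $k\ge0$ and $0<\rho\le1/2$. For every learner, possibly randomized, there are a sequence in $\R^n$ and a target such that at most $k$ examples are not clear and $\E[t_\rho]=\Omega(\ln\binom{N+m}{N})$.
\end{theorem}
\begin{proof}
We draw the labels independently and uniformly, so every trial is a mistake with probability $1/2$. It suffices to prove the bound on average over the labels. Let $\be_1,\dots,\be_n$ be the standard basis.
\begin{description}
\item[Case I.] $m\ge N$. Let $K=\lfloor N/4\rfloor$ and $h=\max\{1,\lfloor\log_2(m/N)\rfloor\}$. Then $N/8\le K<1/(2\rho^2)$ and $K2^h\le m\le n$. We hold $K$ knockout tournaments on disjoint sets of $2^h$ coordinates. In a match, let $j$ be the coordinate that comes from the left subtree and $j'$ the one from the right. The example is $\be_j-\be_{j'}$, and $j$ wins exactly when the label is $+1$.

Let $\bu$ have entry $1$ at each champion, entry $\zeta l$ at each coordinate that loses in round $l$, and entry $0$ elsewhere. Take $\bw=\bu/\|\bu\|$. For small $\zeta>0$ all the cosines are positive. The $Kh$ matches of the champions are clear, because their cosines tend to $1/\sqrt{2K}>\rho$ as $\zeta\to0$. If $h=1$, there are no other matches. If $h\ge2$, then $m\ge4N$, and there are at most $K2^h\le m/4\le m-N\le k$ others.

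Whether the winner of a given match becomes a champion depends only on the labels of later matches. It is therefore independent of whether that match is a mistake. Hence $\E[t_\rho]\ge Kh/2$, which is $\Omega(L(N,m))$ by (\ref{Lfacts}).

\item[Case II.] $m<N$. Then $m=n<1/\rho^2$, and two standard constructions suffice. First, the examples $\be_1,\dots,\be_n$ are all clear for the target $\sum_jy_j\be_j/\sqrt n$, and they give $n/2$ expected mistakes.

Second, suppose that $h=\lfloor\log_2(1/(4\rho\sqrt n))\rfloor\ge1$. For each $j<n$, bisect $[0,1]$ a total of $h$ times. At the midpoint $\theta$, present $\be_j-\theta\be_n/\sqrt n$, and keep the upper half exactly when the label is $+1$. Let $u_j$ be the midpoint of the last interval, and let $u_n=\sqrt n$. Every example satisfies $y\,\bu^T\ba\ge2^{-h-1}$ and $\|\ba\|\le\sqrt2$, and $\|\bu\|\le\sqrt{2n}$. So all the examples are clear for $\bu/\|\bu\|$, and they give $(n-1)h/2$ expected mistakes.

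The better of the two constructions gives $\Omega(n+n\ln(1+N/n))$, which is $\Omega(L(N,m))$ by (\ref{Lfacts}).\qedhere
\end{description}
\end{proof}

Call a learner \emph{linear} if on each trial it chooses a vector $\bv$ before it sees $\ba$, and predicts $+1$ exactly when $\bv^T\ba\ge0$. The Perceptron, ROMMA, PA and the MCP are linear, and so are the learners obtained from~\cite{Cai,Gup,Quad}. The next theorem shows that the earlier bound $O(\sqrt{Nm})$ is the limit of all such algorithms.

\begin{theorem}\label{linear}
Let $0<\rho\le1/4$ and $m\ge2N$. For every deterministic linear learner there are a sequence in $\R^n$ and a target such that at most $k$ examples are not clear and $t_\rho=\Omega(\sqrt{Nm})$.
\end{theorem}
\begin{proof}
Let $K=\lfloor1/(10\rho^2)\rfloor\ge1$ and $h=\lfloor\sqrt{m/(2K)}\rfloor\ge3$. We use $K$ mutually orthogonal blocks, each with an orthonormal basis $\be_1,\dots,\be_h,\bff_1,\dots,\bff_{h^2}$, and spend $h^2$ trials in each block. This takes at most $2Kh^2\le n$ dimensions and $Kh^2\le m/2\le m-N\le k$ examples.

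On trial $l$ of a block, let $\bv$ be the learner's vector. Choose $j_l$ to minimize $\bv^T\be_{j_l}$, and choose $\xi_l\in\{-1,+1\}$ with $\xi_l\bv^T\bff_l\le0$. Let
\[
\bx_l=\be_{j_l}-\frac1h\sum_{j=1}^h\be_j+\xi_l\bff_l\enspace.
\]
Then $\bv^T\bx_l\le0$, so the example $(-\bx_l,-1)$ is a mistake. Some index $j^*$ is chosen at least $h$ times in the block. Put $\bu=\be_{j^*}+\frac2h\sum_l\xi_l\bff_l$. Then $\|\bu\|^2=5$ and $\|\bx_l\|^2\le2$. Moreover, $\bu^T\bx_l$ equals $1+1/h$ if $j_l=j^*$, and $1/h$ otherwise.

Let $\bw$ be the normalized sum of the vectors $\bu$ of the $K$ blocks. All the cosines are positive, and at least $Kh=\Omega(\sqrt{Nm})$ mistakes have cosine at least $1/\sqrt{10K}\ge\rho$.
\end{proof}

\appendix
\section{Proofs of Sect.~\ref{SEC02}}\label{PRFS}
\begin{proof}[Proof of Lemma~\ref{gauss}]
Write $\bx=\bx_{t-1}$, $\omega=\omega_t$, $B=B_{t-1}$ and $B'=B+\omega^2$. Since $\cosh x\le e^{x^2/2}$, the mean of $\phi_t$ over the two signs of $\bz_t$ is
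\[
\frac{1}{\sqrt{B'}}\exp\Bigl(\frac{\|\bx\|^2+\omega^2}{2B'}\Bigr)\cosh\Bigl(\frac{\omega\,\bx^T\bz_t}{B'}\Bigr)\le\frac{e^{\omega^2/(2B')}}{\sqrt{B'}}\exp\Bigl(\frac{\|\bx\|^2}{2B'}\Bigl(1+\frac{\omega^2}{B'}\Bigr)\Bigr)\enspace.
\]
This is at most $\phi_{t-1}$, because $\omega^2/B'\le\ln(B'/B)$ and $1+\omega^2/B'\le B'/B$. The last claim follows from $\|\bx_t\|^2=2B_t\ln(\sqrt{B_t}\,\phi_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{master}]
We first show that $\Phi$ is fair. Negating $\bz_i$ does not change $q_i$. For $2\le i\le t_0$, it keeps $l(i)$ and negates both $\beta_i$ and $\bs_i-\bs_{i-1}$. So the mean of $P_i-P_{i-1}$ over the two signs is
\[
\|\bz_i-\beta_i\bz_{l(i)}\|^2-1=-2\beta_ig_i+\beta_i^2\le-q_i\enspace.
\]
For $i=1$ and for $i>t_0$, we have $P_i-P_{i-1}=-q_i$. This decrease pays for the new summand of (\ref{Phi}), which is at most $q_i$ at time $i$. The function $U_t$ is fair by Lemma~\ref{gauss}. For a standard Gaussian vector $\boldsymbol\xi$,
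\[
V_t=\E\prod_{l\le t}\exp\Bigl(\boldsymbol\xi^T\bz_l-\frac12(\boldsymbol\xi^T\bz_l)^2\Bigr)\enspace,
\]
so $V_t$ is fair by $\cosh x\le e^{x^2/2}$. Hence $\Phi$ is fair. It is $0$ on the empty sequence, and the prediction rule therefore ensures $\Phi(Z_t)\le0$.

For $i>t_0$ we have $A_{i-1}\succeq I$, and the Sherman--Morrison formula gives
\[
\tr A_{i-1}^{-1}-\tr A_i^{-1}=\frac{c_i^2}{1+c_i\bz_i^TA_{i-1}^{-1}\bz_i}\ge\frac{c_i^2}{2}=nq_i\enspace.
\]
Thus $\sum_{i>t_0}q_i\le1$. Let $\tau=\min\{t,t_0\}$. Since $\sum_i|\beta_i|\le1$, we have $\sigma_\tau\le\tau+1$, and so $P_t\ge-\tau-3$. Consequently,
\begin{equation}\label{budget}
U_t+\sum_{i=1}^t\frac{q_i}2\Bigl(F_i(Z_t)+\frac{V_t}{V_i}\Bigr)\le W\enspace.
\end{equation}

\emph{Part 1, when $t\le t_0$.} Here $U_t=1$, so $\Phi(Z_t)\le0$ implies $P_t\le0$. The vector $\bs_t$ is a combination of $\bz_1,\dots,\bz_t$ whose coefficients are nonnegative and sum to $\sigma_t$. Hence $\|\bs_t\|\ge\bw^T\bs_t\ge\rho\sigma_t\ge0$, and
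\[
t\le2\sigma_t-\|\bs_t\|^2\le2\sigma_t-\rho^2\sigma_t^2\le1/\rho^2\enspace.
\]

\emph{Part 1, when $t>t_0$.} The Gram matrix of $\bz_1,\dots,\bz_{2n}$ has trace $2n$ and rank at most $n$, so the squares of its entries sum to at least $4n$. The diagonal contributes $2n$. Thus some $i\le2n$ has $g_i^2\ge1/(2n)$, and then $q_i\ge1/(12n^3)$. A nonnegative fair function at most doubles in one step, so $V_i\le4^n$. By (\ref{budget}), $V_t\le24n^3W4^n\le t^24^n$. Also, $\det M_t\le(2t)^n$.

Let $D=\sum_lr_l=\bw^T\bb_t$. By the Cauchy--Schwarz inequality and $r_l^2\le r_l$,
\[
D^2\le(\bw^TM_t\bw)(\bb_t^TM_t^{-1}\bb_t)\le(1+D)(2\ln V_t+\ln\det M_t)\enspace.
\]
Since $D-1\le D^2/(1+D)$ and $t>(24n)^4$, we get
\[
\rho t\le D\le1+5n\ln2+(n+4)\ln t\le6n\ln t\le24n\,t^{1/4}\le\sqrt t\enspace.
\]
So again $t\le1/\rho^2$.

\emph{Part 2.} By (\ref{budget}), $F_i(Z_t)\le e^\Lambda$ whenever $q_i\ge\rho^8/W^3$. Call an index $i\le\tau$ \emph{exceptional} if $r_i\ge\rho$ and $|g_i|<\rho^2/2$, and let $h$ be the number of exceptional indices. The inner products between their vectors have absolute value below $\rho^2/2$. The squared norm of the sum of these vectors is thus at least $h^2\rho^2$ and at most $h+h^2\rho^2/2$, which gives $h\le2/\rho^2$. It follows that their Gram matrix is strictly diagonally dominant. So they are linearly independent, and $h\le\mu$. Altogether, $h\le2\min\{N,\mu\}$.

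Every other $i\le\tau$ with $r_i\ge\rho$ has $q_i\ge\rho^4/(4i(i+1))\ge\rho^8/W^3$.

Finally, let $t_0<i\le t$ and $r_i\ge\rho$. Since $U_t\le W$ and $\sum_{l>t_0}q_l\le1$, Lemma~\ref{gauss} gives $\|\sum_{t_0<l\le t}c_l\bz_l\|^2\le8n\ln(\sqrt2\,W)\le8nW$. Hence,
\[
\bw^TA_{i-1}\bw\le1+\sum_{t_0<l\le t}c_lr_l\le1+\sqrt{8nW}\le4\sqrt{nW}\enspace.
\]
By the Cauchy--Schwarz inequality,
\[
\rho^2\le(\bw^TA_{i-1}\bw)(\bz_i^TA_{i-1}^{-1}\bz_i)\le4\sqrt{nWc_i}\enspace.
\]
Therefore $q_i\ge\rho^8/(512n^3W^2)$. This is at least $\rho^8/W^3$, because $W>t_0$.
\end{proof}

\end{document}
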